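# When Mixed Classes of Covariability Can Be Disentangled: An Exact Uniqueness Criterion for sliceTCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Slice tensor component analysis (sliceTCA) approximates a data tensor by components of several slice types. Existing uniqueness theorems for these components give sufficient conditions on the ranks of the slices. Here we give a condition that is both necessary and sufficient for uniqueness almost everywhere. For real tensors of any size and any order at least three, and for fixed numbers of components of each type, we determine when the unconstrained least-squares fit of almost every data tensor has a unique decomposition, up to the two known invariance classes. The same condition characterizes uniqueness for almost every noiseless model. It consists of a parameter count, an explicit family of exceptions involving two slice types, and one inequality that decides the boundary case. For an $n\times n\times n$ tensor with $1\le r<n$ components of each type, it reads $(n-r)^2>3r$.

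## 1 Introduction

A latent variable can be interpreted only to the extent that the data determine it. This matters especially for sliceTCA, which Pellegrino et al. [2023] introduced to separate variability shared across neurons, time and trials. The method is built on the slice rank [Tao and Sawin, 2016], and each component is the outer product of a loading vector and a slice. Two classes of transformations leave the model unchanged: changes of basis within a slice type, and transfers of shared terms between two types. Pellegrino et al. remove these by minimizing three losses in succession. Their main theorem (Theorem 1.8, as stated in their Section 4.2.3) asserts uniqueness if each loss has a unique solution and the rank of each slice exceeds the number of components of the other two types.

The closest other result we know is due to Karam [2024, Proposition 3.4]. For a three-way tensor of slice rank $k$, it shows that the spans of the loading vectors in a minimal decomposition are unique if every nontrivial combination of slices of one type has rank at least $2k$.

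These theorems leave two questions open. First, their hypotheses cannot hold once the number of components is large, and they do not locate the point at which uniqueness fails. Second, their hypotheses concern the fitted slices rather than the data. Almost every tensor has a unique nearest point in a given closed set [Friedland and Ottaviani, 2014], but that point need not be generic in the set. Even a complete theory of generic noiseless tensors would therefore not settle the question for fits.

We answer both questions for almost every tensor. First, we show that the residual of a fit constrains every decomposition of that fit. Next, we show that when the model has fewer parameters than the data have entries, the residual almost surely determines the loading subspaces of all but at most two slice types. Finally, we resolve the remaining two types using representations of the Kronecker quiver, and treat separately the case where the parameter count is exact. The resulting uniqueness is global, so it excludes isolated alternative solutions as well as continuous families.

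## 2 Results

### 2.1 Overview of the identifiability problem

Let $V=V_1\otimes\cdots\otimes V_d$, with $V_i=\mathbb R^{n_i}$ and $d\ge3$, carry the Frobenius inner product. Fix integers $0\le R_i<n_i$. The model $\mathcal M$ consists of the tensors

$$T=\sum_{i=1}^d\sum_{r=1}^{R_i}u_i^{(r)}\otimes_i A_i^{(r)},\tag{1}$$

where the loading vector $u_i^{(r)}\in V_i$ occupies leg $i$ and the slice $A_i^{(r)}$ occupies the other legs.

Put $m_i=n_i-R_i$. For a tuple $W=(W_i)$ of subspaces $W_i\subset V_i$ with $\dim W_i=m_i$, write $U_i=W_i^\perp$ and $W^\otimes=W_1\otimes\cdots\otimes W_d$. A tensor $T$ has a decomposition (1) with loading vectors in the spaces $U_i$ exactly when $T\perp W^\otimes$ [Tao and Sawin, 2016]. We then call $W$ a *zero block* of $T$.

We call $T$ *identifiable* if it has exactly one zero block. This is equivalent to all decompositions (1) of $T$ being related by the two invariance classes (Section 4.1). The set $\mathcal M$ is closed, because Grassmannians are compact. A *fit* of a data tensor $X\in V$ is a point of $\mathcal M$ nearest to $X$.

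### 2.2 One criterion governs noiseless tensors and fitted data

The number of entries minus the number of model parameters, after removing the invariances, is

$$\Delta=\prod_i m_i-\sum_i m_iR_i .$$

For legs $i\ne j$, let $Q=Q_{ij}=\prod_{l\ne i,j}m_l$, and define

$$\theta_0=0,\qquad \theta_{t+1}=\frac1{Q-\theta_t}.$$

We call the ordered pair $(i,j)$ *confounded* if, for some integer $t\ge0$,

$$\frac{R_i}{m_j}>\theta_t\quad\text{and}\quad\frac{R_j}{m_i}>Q-\theta_{t+1}.\tag{2}$$

When $Q=1$ we allow only $t=0$, and (2) says that $R_i,R_j>0$.

**Theorem 1.** *The following are equivalent.*

**(a)** *Lebesgue-almost every $X\in V$ has exactly one fit, and this fit is identifiable.*

**(b)** *For almost every choice of loading vectors and slices, the tensor (1) is identifiable.*

**(c)** *No pair is confounded, and either $\Delta>0$, or $\Delta=0$ and $\sum_iR_i/n_i<1$.*

*If (c) fails, there is a nonempty open set of data tensors whose fit is not identifiable. If (c) holds with $\Delta=0$, then at most two of the $R_i$ are nonzero.*

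### 2.3 Uniqueness extends far beyond the rank conditions

Since $\theta_t\le1$, a confounded pair must satisfy $R_j>(Q_{ij}-1)m_i$. This makes the exceptions easy to exclude.

**Corollary 2.** *For $n\times n\times n$ tensors with $1\le r<n$ components of each type, (a) and (b) hold if and only if $(n-r)^2>3r$.*

The threshold is thus $r=n-\sqrt{3n}+O(1)$. The condition of Pellegrino et al. requires $r<n/2$, and that of Karam requires $r\le n/6$. For the format $182\times150\times511$ of the reaching data in Pellegrino et al., with $r$ components of each type, these conditions allow at most $r=74$ and $r=25$, respectively. Criterion (c) holds exactly for $r\le145$.

Counting parameters is not sufficient in general. In format $4\times11\times3$ with $R=(1,5,1)$ we have $\Delta=1$, but $(1,2)$ is confounded. Indeed, $T$ maps the six-dimensional space $W_1\otimes W_3$ into the five-dimensional space $U_2$. It therefore annihilates a nonzero element of $G\otimes W_3$ for some plane $G\subset W_1$. Every three-dimensional subspace of $V_1$ containing $G$ then extends to a zero block.

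The boundary case also occurs. Format $3\times5\times2$ with $R=(1,3,0)$ has $\Delta=0$ and satisfies (c).

### 2.4 The hierarchical optimization needs no hypothesis on slice ranks

The three losses of Pellegrino et al. are the squared error $\mathcal L_1$, the sum $\mathcal L_2=\sum_i\|T^{(i)}\|^2$ over the partial reconstructions $T^{(i)}=\sum_ru_i^{(r)}\otimes_iA_i^{(r)}$, and a final normalization by singular value decomposition. For $J\subset\{1,\dots,d\}$, let $T_J$ be the projection of $T$ onto $U_i$ in the legs $i\in J$ and onto $W_i$ in the other legs.

**Corollary 3.** *Assume (c). For almost every $X$, minimizing $\mathcal L_1$ determines $T$ and all the $U_i$. Minimizing $\mathcal L_2$ over all decompositions (1) of $T$ then gives the unique partial reconstructions*

$$T^{(i)}=\sum_{J\ni i}T_J/|J|.$$

*If the nonzero singular values of $T^{(i)}$ unfolded along leg $i$ are distinct, the last step determines its components up to sign.*

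## 3 Discussion

Theorem 1 shows that, when $\Delta>0$, generic non-uniqueness can always be traced to a single pair of slice types, whatever the order of the tensor. It also shows that fitting imposes no further restriction on the number of components. Since (a) is an almost-everywhere statement, it applies to any signal corrupted by noise with a joint density, at any noise level.

Our argument builds on earlier ideas. The use of a normal vector to constrain decompositions goes back to work on contact loci [Chiantini and Ciliberto, 2002]. Our stratification by the multilinear rank of the residual is modelled on the stratification of quiver morphisms by rank in Schofield [1992]. With only two slice types, the noiseless problem is a question about subrepresentations of Kronecker modules, for which there is an extensive theory [Schofield, 1992, Derksen et al., 2007, Reineke, 2022]. What we add is the reduction from any number of types to two, the analysis of fits, and the resolution of the boundary case over the reals.

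The theorem concerns global minimizers of the unconstrained, fully observed squared error, with $(R_i)$ fixed. It does not guarantee that gradient descent finds them. Nor does it replace deterministic criteria such as Karam's, which apply to a specified tensor and also compare different tuples $(R_i)$. Under (c), statement (b) covers almost every nonnegative choice of parameters, but we make no claim about fits computed under nonnegativity constraints.

## 4 Methods

We prove (c)⇒(a) in Sections 4.2–4.5 and (a)⇒(b)⇒(c) in Section 4.6. For a linear map $\psi_i$ on leg $i$, we write $\psi_iE$ for its application to that leg of a tensor $E$. The symbol $\ominus$ denotes relative orthogonal complement.

### 4.1 Invariance classes and proofs of the corollaries

Both invariance classes preserve the spans of the loading vectors. Distinct zero blocks therefore give unrelated decompositions.

Conversely, let $T$ be identifiable. In any decomposition (1), the loading vectors of type $i$ form a basis of $U_i$, since a smaller span could be enlarged in more than one way. Given these bases, a decomposition amounts to a splitting $T_J=\sum_{i\in J}T_J^{(i)}$ for each nonempty $J$. Two splittings differ by transfers between pairs $i,j\in J$, and these are between-type transformations (compare Karam [2024, Proposition 3.2]). Moreover, $\mathcal L_2=\sum_J\sum_{i\in J}\|T_J^{(i)}\|^2$ is minimized only by the equal splitting. Thus Theorem 1 implies Corollary 3.

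For Corollary 2, put $m=n-r$, so that $\Delta=m(m^2-3r)$. If $\Delta\ge0$, then $m\ge2$ and $r\le m^2/3\le(m-1)m$, so no pair is confounded. The case $\Delta=0$ fails (c), because three types are present.

### 4.2 The residual determines all but two loading subspaces

#### 4.2.1 Optimality conditions

A tangent vector at $W$ to the product of Grassmannians is a tuple $\varphi=(\varphi_i)$ with $\varphi_i\in\operatorname{Hom}(W_i,U_i)$. For a zero block $W$ of $T$, define $\Phi\varphi\in W^\otimes$ by

$$\langle\Phi\varphi,\eta\rangle=\sum_i\langle T,\varphi_i\eta\rangle\qquad(\eta\in W^\otimes).$$

Let $\Pi_W$ be the orthogonal projection onto $W^\otimes$. The pairs $(T,W)$ with $\Pi_WT=0$ form a vector bundle $\mathcal I$ over the product of Grassmannians, with $\dim\mathcal I=\dim V-\Delta$. Its tangent vectors are the pairs $(\dot T,\varphi)$ satisfying

$$\Pi_W\dot T+\Phi\varphi=0.\tag{3}$$

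The projection $\pi:\mathcal I\to V$ has image $\mathcal M$, and $\ker d\pi\cong\ker\Phi$.

**Lemma 4.** *Let $T$ be a fit of $X$, let $E=X-T$, and let $W$ be any zero block of $T$. Then:*

1. *$E\in W^\otimes$.*
2. *$\langle T,\varphi_iE\rangle=0$ for all $i$ and all $\varphi_i$.*
3. *No $\varphi\in\ker\Phi$ has $\varphi_iE\ne0$ for exactly one $i$.*

*Proof.* The space $(W^\otimes)^\perp$ lies in $\mathcal M$ and contains $T$. Hence $E=\Pi_WX$, and $W$ minimizes $\|\Pi_WX\|^2$.

Let $W_i(\tau)$ be the image of the isometric embedding $(1+\tau\varphi_i)(1+\tau^2\varphi_i^*\varphi_i)^{-1/2}$ of $W_i$. Expanding gives

$$\|\Pi_{W(\tau)}X\|^2=\|E\|^2+2\tau\langle\Phi\varphi,E\rangle+\tau^2\Big(\|\Phi\varphi\|^2+2\sum_{i<j}\langle X,\varphi_i\varphi_jE\rangle-\sum_i\|\varphi_iE\|^2\Big)+O(\tau^3).$$

The linear term must vanish, which proves part 2. For a $\varphi$ as in part 3, every $\varphi_i\varphi_jE$ with $i\ne j$ would vanish, making the quadratic term negative. ∎

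#### 4.2.2 A consequence of Sard's theorem

For $E\ne0$, let $K_i\subset V_i$ be the smallest subspaces with $E\in K^\otimes=\bigotimes_iK_i$. Their dimensions form the multilinear rank $k=(k_i)$. With $p=\prod_ik_i$, we have $1\le k_i^2\le p$.

The tensors of multilinear rank $k$ form a manifold [Koch and Lubich, 2010]. Its tangent space at $E$ is the orthogonal sum

$$\mathcal T_E=K^\otimes\oplus\bigoplus_i\operatorname{Hom}(K_i,K_i^\perp)\,E,$$

and $\psi_i\mapsto\psi_iE$ is injective on $\operatorname{Hom}(K_i,V_i)$. When $E\in W^\otimes$, put

$$s_i=m_i-k_i,\qquad\sigma=\sum_ik_is_i,\qquad\Theta=\mathcal T_E\cap W^\otimes.$$

Then $\dim\Theta=p+\sigma$, and $\mathcal T_E\ominus\Theta=\bigoplus_i\operatorname{Hom}(K_i,U_i)E$ is orthogonal to $W^\otimes$.

Let $\mathcal N_k$ be the normal bundle of this manifold, consisting of the pairs $(T,E)$ with $T\perp\mathcal T_E$. It has dimension $\dim V$. Define

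$$\mathcal Z_k=\{(T,E,W):(T,E)\in\mathcal N_k,\ E\in W^\otimes,\ T\perp W^\otimes\}.$$

This is a vector bundle over the manifold of pairs $(E,W)$ with $E\in W^\otimes$ of multilinear rank $k$, because $\mathcal T_E+W^\otimes$ has constant dimension. By Lemma 4, a fit with nonzero residual, together with any of its zero blocks, gives a point of some $\mathcal Z_k$.

Assume $\Delta>0$, so that $\mathcal M$ is a null set. Call $X$ *regular* if it lies outside $\mathcal M$, has a unique fit, and is a regular value of every map $\mathcal Z_k\to V$, $(T,E,W)\mapsto T+E$. Almost every $X$ is regular, by Sard's theorem and the almost-everywhere uniqueness of nearest points. In Lemmas 5 and 6, $X$ is regular and $T,E,W$ are as in Lemma 4.

**Lemma 5.** *Every $\eta\in W^\otimes\ominus\Theta$ equals $\Phi\varphi$ for some $\varphi$ with $\varphi_iE=0$ for all $i$.*

*Proof.* The map $\mathcal Z_k\to V$ factors through $\mathcal N_k$, and $\dim\mathcal N_k=\dim V$. Hence $\mathcal Z_k\to\mathcal N_k$ has surjective differential at $(T,E,W)$.

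Since $\eta\perp\mathcal T_E$, the vector $(\dot T,\dot E)=(-\eta,0)$ is tangent to $\mathcal N_k$. Lift it to a tangent vector $(-\eta,0,\varphi)$ of $\mathcal Z_k$. Differentiating the condition $E\in W^\otimes$ gives $\varphi_iE=0$, and (3) gives $\Phi\varphi=\eta$. ∎

#### 4.2.3 Reduction to two legs

**Lemma 6.** *At most two of the $s_i$ are nonzero. If $s_i,s_j>0$ with $i\ne j$, then $k_i^2+k_j^2>Q_{ij}k_ik_j$.*

*Proof.* The tuples $\varphi$ with all $\varphi_iE=0$ form a space of dimension $\sum_is_iR_i$. Lemma 5 therefore gives

$$\prod_im_i\le p+\sigma+\sum_is_iR_i.\tag{4}$$

Together with $\Delta>0$, this yields

$$\sum_ik_iR_i<p+\sigma.\tag{5}$$

Fix $i$, and extend each $\psi\in\operatorname{Hom}(K_i,U_i)$ by zero to a tangent vector at $W$. Consider the map sending $\psi$ to the projection of $\Phi\psi$ onto $\Theta$. This map is injective. Otherwise Lemma 5 would give $\Phi\psi=\Phi\varphi$ with $\psi\ne0$ and all $\varphi_lE=0$, and $\psi-\varphi$ would contradict Lemma 4(3). By Lemma 4(2), the image of the map is orthogonal to $\operatorname{Hom}(K_i,W_i)E\subset\Theta$. Hence

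$$k_iR_i\le p+\sigma-k_im_i.\tag{6}$$

Put $w_i=s_i/k_i$, and order the legs so that $w_1\ge w_2\ge\cdots$. There is nothing to prove if $w_2=0$. If $w_2>0$, then (5) and (6) give

$$\begin{aligned}\sum_is_iR_i&\le(w_1-w_2)k_1R_1+w_2\sum_ik_iR_i\\&<w_1(p+\sigma)-(w_1-w_2)(1+w_1)k_1^2.\end{aligned}$$

Insert this into (4), use $\prod_im_i=p\prod_i(1+w_i)$ and $\sigma=\sum_iw_ik_i^2$, and divide by $1+w_1$:

$$p\prod_{i\ge2}(1+w_i)<p+w_2(k_1^2+k_2^2)+\sum_{l\ge3}w_lk_l^2.$$

The product on the left is at least $1+w_2(1+w_3)+\sum_{l\ge3}w_l$, and $k_l^2\le p$. Thus

$$p(1+w_3)<k_1^2+k_2^2.\tag{7}$$

Let $q=p/(k_1k_2)\ge1$. Since $1/q\le k_1/k_2\le q$, we have

$$k_1^2+k_2^2\le(q+1/q)k_1k_2\le p+k_1k_2.$$

If $s_3\ge1$, then $pw_3\ge p/k_3\ge k_1k_2$, contradicting (7). So $s_l=0$ for $l\ge3$. Then $p=Q_{12}k_1k_2$, and (7) is the asserted inequality. ∎

### 4.3 Kronecker modules

#### 4.3.1 Classical facts

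Let $H$ be a Euclidean space of dimension $Q$, identified with its dual. A *module* $Y=(Y_1,Y_2)$ is a pair of finite-dimensional real vector spaces with a linear structure map $H\otimes Y_1\to Y_2$, also denoted by $Y$. A nonzero module of dimension vector $(a,b)$ has *slope* $\nu(Y)=b/a\in[0,\infty]$.

The spaces $\operatorname{Hom}(Y,Y')$ and $\operatorname{Ext}(Y,Y')$ are the kernel and cokernel of

$$\begin{gathered}\delta:\operatorname{Hom}(Y_1,Y_1')\oplus\operatorname{Hom}(Y_2,Y_2')\to\operatorname{Hom}(H\otimes Y_1,Y_2'),\\ \delta(g_1,g_2)=Y'(1\otimes g_1)-g_2Y.\end{gathered}$$

Their dimensions therefore differ by $aa'+bb'-Qab'$. The *reflections* of $Y$, with their natural structure maps, are

$$Y^+=\big(\ker(H\otimes Y_1\to Y_2),\,Y_1\big),\qquad Y^-=\big(Y_2,\,\operatorname{coker}(Y_1\to H\otimes Y_2)\big).$$

Both operations commute with direct sums. Below, "summand" means indecomposable direct summand.

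Suppose $Q\ge2$. Let $f_0=0$, $f_1=1$ and $f_{t+2}=Qf_{t+1}-f_t$. Consecutive terms are coprime, and $\theta_t=f_t/f_{t+1}$. The numbers $\nu_t=1/\theta_t$, with $\nu_0=\infty$, satisfy $\nu_{t+1}=Q-\theta_t$. They decrease strictly to the larger root $\lambda$ of $x^2-Qx+1$.

We use the following facts about preprojective modules, which hold over any field [Bernstein et al., 1973, Ringel, 1976, Auslander et al., 1995, Chapter VIII].

- **(K1)** There are indecomposable modules $P_t$, $t\ge0$, of dimension $(f_t,f_{t+1})$, with $P_t^-\cong P_{t+1}$ and $P_{t+1}^+\cong P_t$.
- **(K2)** Every other indecomposable module has slope at most $\lambda$.
- **(K3)** An indecomposable module with a nonzero morphism to $P_t$ is isomorphic to some $P_s$ with $s\le t$.
- **(K4)** $\operatorname{Ext}(P_s,P_t)=0$ for $s\le t+1$.

The difference $\dim\operatorname{Hom}-\dim\operatorname{Ext}$ equals $f_{t+1}a-f_tb$ for the pair $(P_{t+1},Y)$, and $f_{t+1}b-f_{t+2}a$ for the pair $(Y,P_t)$. For $Y\ne0$, it follows that

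$$\begin{aligned}\operatorname{Hom}(P_{t+1},Y)=0&\ \Rightarrow\ \nu(Y)\ge\nu_t,&\operatorname{Ext}(P_{t+1},Y)=0&\ \Rightarrow\ \nu(Y)\le\nu_t,\\\operatorname{Hom}(Y,P_t)=0&\ \Rightarrow\ \nu(Y)\le\nu_{t+1},\quad&\operatorname{Ext}(Y,P_t)=0&\ \Rightarrow\ \nu(Y)\ge\nu_{t+1}.\end{aligned}\tag{8}$$

**Lemma 7.** *Let $Q\ge2$, $u\ge0$ and $A\subset M$. Suppose that $M/A$ is a direct sum of modules $P_s$ with $s\le u$, and that $A$ has no such summand. Then $A$ is the only submodule of $M$ with its dimension vector.*

*Proof.* If $\tilde A$ is another, then $\tilde A/(\tilde A\cap A)$ and $A/(\tilde A\cap A)$ have the same nonzero dimension vector. The first embeds in $M/A$, so its slope is at least $\nu_u$ by (K3). The second is a quotient of $A$, so by (K3) it has no summand $P_s$ with $s\le u$. Its slope is therefore less than $\nu_u$ by (K2), a contradiction. ∎

#### 4.3.2 The module of two legs

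Let $(T,W)\in\mathcal I$ and $H=\bigotimes_{l\ge3}W_l$. Define $M=(V_1,V_2)$ by

$$\langle M(h\otimes v),v'\rangle=\langle T,v\otimes v'\otimes h\rangle.$$

Zero blocks of $T$ that agree with $W$ in legs $3,\dots,d$ correspond bijectively to submodules of $M$ of dimension $(m_1,R_2)$. The block $W$ itself gives

$$A=(W_1,U_2),\qquad B=M/A\cong(U_1,W_2).$$

For this pair, $\delta(\varphi_1,-\varphi_2^*)=\Phi(\varphi_1,\varphi_2,0,\dots,0)$. Thus $\operatorname{Hom}(A,B)$ is the part of $\ker\Phi$ supported on legs 1 and 2. For $Q\ge2$, the pair $(1,2)$ is confounded exactly when

$$\nu(A)>\nu_{t+2}\quad\text{and}\quad\nu(B)<\nu_t\quad\text{for some }t\ge0.\tag{9}$$

### 4.4 Proof of (c)⇒(a) when $\Delta>0$

Let $X$ be regular, and let $W$ and $\tilde W$ be zero blocks of its fit $T$. By Lemma 4(1), $K_i\subset W_i\cap\tilde W_i$. Hence $\tilde W_i=W_i$ whenever $s_i=0$ or $R_i=0$.

The two blocks cannot differ in exactly one leg $i$. If they did, $W_i+\tilde W_i$ would contain a nonzero $u\in U_i$, and $T$ would be orthogonal to $u\otimes_i\bigotimes_{l\ne i}W_l$. For $0\ne v\in K_i$, the map $\varphi_i=u\langle v,\cdot\rangle$ would then contradict Lemma 4(3).

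By Lemma 6, we may therefore assume that $s_1,s_2,R_1,R_2>0$ and that $s_l=0$ for $l\ge3$. No pair is confounded, so $Q=Q_{12}\ge2$. Since $k_1^2+k_2^2>Qk_1k_2$, we may label the two legs so that $k_1>\lambda k_2$. Take $M,A,B$ as in Section 4.3.2.

**Step 1: the residual as a module.** Define $S=(K_2,K_1)$ by

$$\langle S(h\otimes v'),v\rangle=\langle E,v\otimes v'\otimes h\rangle.$$

Its structure map is onto, by minimality of $K_1$, so it has no summand $P_0$. Its slope exceeds $\lambda$, so by (K2) it has a summand $P_{t+1}$ for some $t\ge0$.

For $i=1,2$, put $D_i=W_i\ominus K_i\ne0$. Let $F_1\subset K_2\otimes H$ and $F_2\subset K_1\otimes H$ be the spaces of contractions of $E$ along legs 1 and 2, respectively. Up to reordering tensor factors,

$$\Theta=K^\otimes\oplus(D_1\otimes F_1)\oplus(D_2\otimes F_2).$$

Contracting $T$ and projecting defines maps $c_1:U_1\to K_2\otimes H$ and $c_2:U_2\to K_1\otimes H$. By Lemma 4(2), $\operatorname{im}c_i\perp F_i$.

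Suppose that $\varphi_lE=0$ for all $l$. Then $\varphi_l=0$ for $l\ge3$, and $\varphi_i$ vanishes on $K_i$ for $i=1,2$. The components of $\Phi\varphi$ in $D_1\otimes K_2\otimes H$ and $K_1\otimes D_2\otimes H$ are then $c_1\varphi_1$ and $c_2\varphi_2$. Lemma 5 now implies

$$\operatorname{im}c_1=(K_2\otimes H)\ominus F_1,\qquad\operatorname{im}c_2=(K_1\otimes H)\ominus F_2.\tag{10}$$

Let $A''=(K_1,\operatorname{im}c_2^*)$ be the submodule of $A$ generated by $K_1$. Let $B'=(\ker c_1,D_2)$ be the largest submodule of $B$ with second space $D_2$. Put

$$A'=A/A''\cong(D_1,\ker c_2),\qquad B''=B/B'.$$

By (10), $\ker c_2^*=F_2$, and $\operatorname{im}c_1$ is the kernel of the structure map of $S$. Therefore $A''\cong S^-$ and $B''\cong S^+$. In particular, $A''$ has a summand $P_{t+2}$, $B''$ has a summand $P_t$, and

$$\dim A''=(k_1,\,Qk_1-k_2),\qquad\dim B''=(Qk_2-k_1,\,k_2).\tag{11}$$

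**Step 2: three vanishing statements.** We claim that

$$\operatorname{Ext}(A',B')=0,\qquad\operatorname{Hom}(A'',B')=0,\qquad\operatorname{Hom}(A',B'')=0.\tag{12}$$

By Lemma 5, each $\eta\in D_1\otimes D_2\otimes H$ equals $\Phi\varphi$ with all $\varphi_lE=0$. The other components of $\eta$ vanish, so $\varphi_i$ maps $D_i$ into $\ker c_i$ for $i=1,2$. This says that $\delta$ is onto for the pair $(A',B')$, which is the first statement.

Consequently, any morphism $A''\to B'$ extends to a morphism $A\to B'$. The corresponding $\varphi\in\ker\Phi$ has $\operatorname{im}\varphi_2^*\subset D_2$, that is, $\varphi_2E=0$. Lemma 4(3) forces $\varphi_1E=0$. The morphism thus vanishes on $K_1$, and hence on $A''$.

Likewise, any morphism $A'\to B''$ lifts to a morphism $A'\to B$. The corresponding $\varphi\in\ker\Phi$ has $\varphi_1E=0$, and hence $\varphi_2E=0$. The lift therefore takes values in $B'$, so the original morphism is zero.

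**Step 3: comparison of the two blocks.** By (12), $\operatorname{Hom}(P_{t+2},B')=0$ and $\operatorname{Hom}(A',P_t)=0$. Applying (8) to each summand shows that $B'$ is a sum of modules $P_s$ with $s\le t+1$, and that $A'$ has no summand $P_s$ with $s\le t$.

Suppose that $P_{t+1}$ were a summand of both $A'$ and $B'$. Then (12) and (8) would give $\nu(A'')\le\nu_{t+2}$ and $\nu(B'')\ge\nu_t$. By (11), these inequalities say that $k_2/k_1\ge\theta_{t+1}$ and $k_2/k_1\le\theta_{t+1}$, respectively. Hence

$$\nu(A'')=\nu_{t+2},\qquad\nu(B'')=\nu_t.$$

Also $\operatorname{Ext}(A',P_{t+1})=\operatorname{Ext}(P_{t+1},B')=0$. By (8), all summands of $A'$ have slope at least $\nu_{t+2}$, and all summands of $B'$ have slope at most $\nu_t$. Both modules contain $P_{t+1}$, whose slope lies strictly between these values. Adding dimension vectors gives (9), contrary to (c).

Thus, for $u=t$ or $u=t+1$, the module $B'$ is a sum of modules $P_s$ with $s\le u$, and $A'$ has no such summand.

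Let $M^\flat\subset M$ be the preimage of $B'$. It is the largest submodule of $M$ with second space $K_2^\perp$. Since $K_i\subset\tilde W_i$, the submodule $\tilde A$ belonging to $\tilde W$ satisfies $A''\subset\tilde A\subset M^\flat$. Lemma 7, applied to $A'\subset M^\flat/A''$ with quotient $B'$, gives $\tilde A=A$. Hence $\tilde W=W$. ∎

### 4.5 Proof of (c)⇒(a) when $\Delta=0$

Call leg $i$ *active* if $R_i>0$. Since $\Delta=0$, some leg is active.

#### 4.5.1 At most two legs are active

Suppose that at least three legs are active, and label the active legs so that $m_1\ge m_2\ge m_3\ge\cdots$. Let $x_i=R_i/m_i$, and let $e_j$ denote the elementary symmetric polynomials. Then

$$0<\Big(1-\sum_i\frac{R_i}{n_i}\Big)\prod_i(1+x_i)=1-\sum_{j\ge2}(j-1)e_j(x).$$

So $e_2(x)<1$. Multiplying by $\prod_im_i=\sum_im_iR_i$ gives $\sum_{i<j}R_iR_jQ_{ij}<\sum_im_iR_i$. With $\gamma=\sum_{j\ge2}R_jQ_{1j}-m_1$, this implies

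$$R_1\gamma+R_2R_3Q_{23}<\sum_{j\ge2}m_jR_j.$$

If $\gamma\ge0$, we may replace $R_1\gamma$ by $\gamma$. We have $Q_{23}\ge m_1$, $Q_{12}\ge m_3$, and $Q_{1j}\ge m_2$ for $j\ge3$. Therefore

$$(R_2-1)m_1\le R_2R_3Q_{23}-m_1<\sum_{j\ge2}R_j(m_j-Q_{1j})\le(R_2-1)(m_2-m_3),$$

which is impossible.

If $\gamma<0$, put $\varepsilon=\prod_{j\ge2}m_j-R_1$. Since $\Delta=0$, we have $\varepsilon m_1=\sum_{j\ge2}m_jR_j>0$. Hence

$$\sum_{j\ge2}R_jm_j>\varepsilon\sum_{j\ge2}R_jQ_{1j},$$

so $m_j>\varepsilon Q_{1j}$ for some active $j\ge2$. With $Q=Q_{1j}$, this gives $R_1/m_j=Q-\varepsilon/m_j>Q-1/Q$. Thus $(j,1)$ is confounded with $t=0$, again a contradiction. This proves the last assertion of Theorem 1.

#### 4.5.2 One or two active legs

If only leg 1 is active, then $R_1=\prod_{j\ge2}n_j<n_1$. Almost every $X$ has an unfolding of rank exactly $R_1$ along leg 1. Such an $X$ is its own fit, and $U_1$ must be the column space of that unfolding.

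If legs 1 and 2 are the active ones, then $Q=Q_{12}\ge2$. Put $x=R_1/m_2$ and $y=R_2/m_1$, labelled so that $x\le y$. The hypotheses say that $x+y=Q$ and $xy<1$, so $0<x<1/\lambda=\lim_t\theta_t$. If $\theta_t<x<\theta_{t+1}$ for some $t$, the pair would be confounded. Hence $x=\theta_t$ and $y=\nu_{t+1}$ for some $t\ge1$. There are therefore positive integers $a,b$ with

$$(m_1,R_2)=a\dim P_{t+1},\qquad(R_1,m_2)=b\dim P_t.$$

Here $H=\bigotimes_{l\ge3}V_l$, so $V$ is the space of all module structures on $(V_1,V_2)$. By (K4), the module $M_0=P_{t+1}^a\oplus P_t^b$ has $\operatorname{Ext}(M_0,M_0)=0$. The image of $\delta$ is the tangent space to its orbit under changes of basis, so its complex orbit is Zariski open.

Real modules that are isomorphic over $\mathbb C$ are isomorphic over $\mathbb R$, since invertibility is the nonvanishing of a polynomial on the real space of morphisms. Thus almost every $X$ is isomorphic to $M_0$. Such an $X$ is its own fit, and it is identifiable by Lemma 7 with $u=t$. ∎

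### 4.6 Necessity of the criterion

#### 4.6.1 Proof of (a)⇒(b)

We use standard facts on semialgebraic sets [Bochnak et al., 1998]. On parameters with independent loading vectors, the map to $\mathcal I$ is a surjective submersion. The pairs $(T,W)$ with $T$ not identifiable form a semialgebraic subset of $\mathcal I$. Hence (b) fails exactly when this subset contains a nonempty open set $O$.

Suppose it does. The analytic map $\pi$ has maximal rank on a dense open subset of the connected manifold $\mathcal I$, so $\dim\pi(O)=\dim\mathcal M$. Therefore $\pi(O)$ contains a nonempty relatively open subset $O'$ of $\mathcal M$ that is a smooth manifold. By the tubular neighbourhood theorem, every $X$ in some nonempty open subset of $V$ has a unique fit, and this fit lies in $O'$. So (a) fails on an open set. Together with (b)⇒(c), proved next, this also gives the open-set assertion of Theorem 1.

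#### 4.6.2 Continuous ambiguities

Assume (b). Then $\Phi$ is injective at some point of $\mathcal I$. Otherwise the constant rank theorem would give an open set on which $\pi$ has positive-dimensional fibres. In particular, $\Delta\ge0$.

Suppose that $(1,2)$ is confounded. We show that $\operatorname{Hom}(A,B)\ne0$ at every point of $\mathcal I$, which contradicts this injectivity.

If the structure map of $A$ is not onto, then $A$ has a summand $(0,\mathbb R)$, which maps nontrivially to $B$ because $m_2>0$. Assume now that it is onto. If $Q=1$, then $A$ has a summand $\mathbb R\xrightarrow{\sim}\mathbb R$, which maps nontrivially to $B$ because $R_1>0$. If $Q\ge2$, then (9) and (K2) show that $A$ has a summand $P_{s+1}$ with $0\le s\le t$. Since $\nu(B)<\nu_t\le\nu_s$, (8) gives $\operatorname{Hom}(P_{s+1},B)\ne0$.

Thus no pair is confounded. It remains to show that $\sum_iR_i/n_i<1$ when $\Delta=0$.

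#### 4.6.3 Real uniqueness forces a rational inverse

Assume (b) and $\Delta=0$, and put $N=\dim V=\dim\mathcal I$. If we regard $W_i$ as the annihilator of $U_i$ in $V_i^*$, and $E$ as an element of $V^*$, the definitions of $\mathcal I$, $\Phi$ and $\mathcal Z_k$ make sense over $\mathbb C$. The resulting varieties are smooth and irreducible, and their real points are Zariski dense. The complex map $\pi_{\mathbb C}$ is proper, and its differential is invertible somewhere. We claim that it is birational.

Suppose not. Away from its critical values, $\pi_{\mathbb C}$ is a connected covering of degree greater than one. The complement of an algebraic subset of codimension at least two in $\mathbb C^N$ is simply connected. Hence the critical values contain a hypersurface.

A point $(T,W)$ is critical exactly when some nonzero $E\in W^\otimes$ annihilates $\operatorname{im}\Phi$, that is, when $(T,E,W)$ lies in some $\mathcal Z_k$. Let $\rho:\mathcal Z_k\to\mathcal I$ forget $E$. For some $k$, the map $\pi\rho$ thus has generic rank $N-1$. Choose a real point $(T,E,W)$ at which this rank is attained, and work over $\mathbb R$ near that point.

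The image of $\rho$ lies in the critical set, which has dimension at most $N-1$. So both $d\rho$ and $d\pi$ have rank exactly $N-1$ at the chosen point. Write $\ker\Phi=\mathbb R\varphi$. Then the kernel vector $(0,\varphi)$ of $d\pi$ does not lie in $\operatorname{im}d\rho$. It follows that $\varphi_iE\ne0$ for some $i$, since otherwise $(\dot T,\dot E,\dot W)=(0,0,\varphi)$ would be tangent to $\mathcal Z_k$.

In local frames, the Jacobian determinant of $\pi$ is a nonvanishing multiple of $\det\Phi$. The derivative of $\det\Phi$ in a direction $\dot T\perp W^\otimes$, with $W$ fixed, is a nonzero multiple of $\sum_i\langle\dot T,\varphi_iE\rangle$. The tensors $\varphi_iE$ are mutually orthogonal, so this derivative is nonzero for $\dot T=\sum_i\varphi_iE$.

The Jacobian therefore vanishes simply along a smooth hypersurface. Its tangent space is $\operatorname{im}d\rho$, which is transverse to $\ker d\pi$. These are the conditions for a fold: in suitable real coordinates, $\pi$ is $(x,y)\mapsto(x,y^2)$ with $y\in\mathbb R$ [Golubitsky and Guillemin, 1973, Chapter III]. Thus $\pi$ is two-to-one on a nonempty open set, contradicting (b). The claim follows.

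#### 4.6.4 A rational inverse forces the boundary inequality

Choose a real point $(T,W)$ at which $\Phi$ is invertible. The map $\Phi$ depends only on $T_0=\sum_iT_{\{i\}}$, so it is also invertible at $(T_0,W)$. Near $T_0$, the rational inverse of $\pi_{\mathbb C}$ agrees with a holomorphic local inverse, and so it is regular at $T_0$.

Fix an active leg $i$. The rational map $T\mapsto U_i(T)$ is invariant under scaling. Write its Plücker coordinates as a polynomial map $\Psi$ into $\Lambda^{R_i}\mathbb C^{n_i}$, homogeneous of degree $\kappa\ge0$, whose coordinates have no common factor. Regularity at $T_0$ gives $\Psi(T_0)\ne0$.

For $g\in\prod_l\mathrm{SL}_{n_l}(\mathbb C)$, the map $T\mapsto g^{-1}\Psi(gT)$ is another such representative of the same rational map. It is therefore a constant multiple of $\Psi$. The constant defines a character of a perfect group, so it equals one. Hence $\Psi(gT)=g\Psi(T)$.

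For $\tau>0$, let $g_\tau$ act on $U_l$ by $\tau^{1-R_l/n_l}$ and on $W_l$ by $\tau^{-R_l/n_l}$. It has determinant one on each leg, and

$$g_\tau T_0=\tau^{1-\sum_lR_l/n_l}\,T_0,\qquad g_\tau\Psi(T_0)=\tau^{R_im_i/n_i}\,\Psi(T_0).$$

Comparing exponents in $\Psi(g_\tau T_0)=g_\tau\Psi(T_0)$ gives

$$\kappa\Big(1-\sum_l\frac{R_l}{n_l}\Big)=\frac{R_im_i}{n_i}>0.$$

Therefore $\sum_lR_l/n_l<1$. This proves (b)⇒(c) and completes the proof of Theorem 1. ∎
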